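\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{A Short Passivity Proof of Output Stabilization on Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns output strictly passive agents coupled over a digraph by output strictly passive edge controllers. A theorem of Yue and Zelazo states that, on a balanced digraph with a globally reachable node, the outputs converge to zero when the product of the two passivity indices is at least the maximal degree. Their proof takes the storage functions to be radially unbounded. Under the same assumption, we prove the theorem by adding the storage functions and completing one square per edge. The argument holds on every digraph and for every initial state, and it only needs the product of the indices to exceed a quarter of the maximal in-degree. Two examples show that this threshold cannot be lowered in general and that radial unboundedness cannot simply be omitted.
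\end{abstract}

\end{frontmatter}

\section{Introduction}

Passivity makes it possible to study a multi-agent system through the energy balances of its parts. The classical method is to use the sum of their storage functions as a Lyapunov function \citep{Willems1972,MoylanHill1978}. On an undirected graph, the power supplied to the agents cancels the power supplied to the edge controllers, and convergence follows quickly \citep{Arcak2007,Burger2014}.

On a digraph, a controller acts on only one end of its edge, and the cancellation is incomplete. For linear static couplings, \citet{ProskurnikovMazo2017} and \citet{Li2019} obtained synchronization conditions in terms of passivity indices and coupling gains. \citet[Theorem~1]{YueZelazo2025a} allowed nonlinear dynamic controllers and gave a stabilization condition for balanced digraphs. Their proof uses the submanifold framework of \citet{Montenbruck2017}. It projects the output onto the disagreement space and derives one inequality for the agents and another for the controllers, using a finite-gain estimate, a reachability assumption and an eigenvalue bound. It then deduces agreement from Barbalat's lemma, and finally passes from agreement to stabilization. The sequel \citep{YueZelazo2025b} recasts this argument as a compensation theorem, again based on the projection. We know of no other proof.

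In this note, we show that none of this apparatus is needed. Each edge leaves exactly one uncancelled term in the energy balance, and completing a square absorbs it. This bounds the whole output directly, so agreement never has to be considered. Like the original proof, ours uses radially unbounded storage functions to bound the states. It does not use balance, connectivity or reachability, and it improves the index condition by a factor of four. The tools are not new. The proof is a directed version of \citet[Theorem~3.4 of the arXiv version]{Burger2014}, its main inequality is a hand computation of a test of the Moylan--Hill type, and its last step is due to \citet{Tao1997}. All steps are written out below.

Section~\ref{sec:prelim} fixes the model and recalls the theorem. Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:limits}, on which the proof does not depend, examines the hypotheses. Section~\ref{sec:case} treats an example, and Section~\ref{sec:end} concludes.

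\paragraph*{Notations}
We write $\|\cdot\|$ for the Euclidean norm. In a finite digraph $\mathcal G=(\mathbb V,\mathbb E)$, the edge $(i,j)$ leaves $i$ and enters $j$. The maximal in-degree is $d$, and the maximal out-degree is $\max(D_o)$. In a \emph{balanced} digraph the two degrees agree at each node, so $d=\max(D_o)$. A nonnegative function is \emph{radially unbounded} if its sublevel sets are bounded.

\section{Preliminaries}\label{sec:prelim}

This section describes the setting of \citet{YueZelazo2025a} and the statement to be proved.

\subsection{Network systems and passivity}

Each node $i\in\mathbb V$ carries an agent, and each edge $(i,j)\in\mathbb E$ carries a controller,
\begin{equation}\label{eq:systems}
\Sigma_i:\begin{cases}\dot x_i=f_i(x_i,u_i),\\ y_i=h_i(x_i),\end{cases}
\qquad
\Pi_{ij}:\begin{cases}\dot\eta_{ij}=\phi_{ij}(\eta_{ij},\zeta_{ij}),\\ \mu_{ij}=\psi_{ij}(\eta_{ij},\zeta_{ij}).\end{cases}
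\end{equation}
Inputs and outputs are scalar, and states are finite-dimensional. The maps $f_i,h_i$ are continuously differentiable, and $\phi_{ij},\psi_{ij}$ are continuous. Symbols without subscripts denote stacked vectors. The coupling is
\begin{equation}\label{eq:coupling}
\zeta_{ij}=y_i-y_j,\qquad u_i=-\sum_{j:\,(i,j)\in\mathbb E}\mu_{ij}.
\end{equation}
In terms of the incidence and out-incidence matrices, these are the relations $\zeta=E^\top y$ and $u=-B_o\mu$ of \citet{YueZelazo2025a}. We denote the closed loop by $(\Sigma,\Pi,\mathcal G)$. It is an ordinary differential equation in $(x,\eta)$ with continuous right-hand side. Solutions are taken on their maximal interval $[0,T)$, so a bounded solution has $T=\infty$.

\begin{definition}\label{def:op}
A system with input $v$ and output $p$ is \emph{output strictly passive with index $\rho>0$} (OP-$\rho$) if some continuously differentiable function $S\ge0$ of its state, called a \emph{storage function}, satisfies
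\[
\dot S\le vp-\rho p^2
\]
for all states and inputs. It is \emph{passive} if this holds with $\rho=0$.
\end{definition}

A static controller has no state. Its storage function is $0$, which counts as radially unbounded. An index can always be decreased, so we use a common index $\varepsilon$ for the agents and a common index $\alpha$ for the controllers, namely the smallest of each. Their storage functions are $Q_i$ and $W_{ij}$, respectively.

\subsection{The stabilization problem}

The network is \emph{stabilized} if every solution exists for all $t\ge0$ and satisfies $\lim_{t\to\infty}y(t)=0$.

\begin{problem}
Find a condition on $\varepsilon$, $\alpha$ and $\mathcal G$ under which $(\Sigma,\Pi,\mathcal G)$ is stabilized.
\end{problem}

Theorem~1 of \citet{YueZelazo2025a} asserts that $y(t)\to0$ if $\mathcal G$ is balanced and has a globally reachable node, the initial agent states are asymptotically reachable from $0$, and
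\begin{equation}\label{eq:old}
\alpha\ge\frac{\max(D_o)}{\varepsilon}.
\end{equation}
Asymptotic reachability means that some input on $(-\infty,0]$ produces a trajectory that ends at $x(0)$ and tends to $0$ as $t\to-\infty$.

Two further assumptions appear in their proof rather than in their statement. The first is that bounded states produce bounded inputs, which here follows from the continuity of $\psi_{ij}$. The second is that the storage functions can be chosen radially unbounded. We state the latter as a hypothesis, because Proposition~\ref{prop:proper} shows that the assertion is false if it is omitted.

\section{Stabilization of network systems over digraphs}\label{sec:main}

This section proves the theorem. The only auxiliary object is the total storage along a solution,
\[
V(t)=\sum_{i\in\mathbb V}Q_i(x_i(t))+\sum_{(i,j)\in\mathbb E}W_{ij}(\eta_{ij}(t)).
\]

\begin{theorem}\label{thm:main}
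Consider $(\Sigma,\Pi,\mathcal G)$ on any digraph, with OP-$\varepsilon$ agents and OP-$\alpha$ controllers. Suppose that
\[
c:=\varepsilon-\frac{d}{4\alpha}>0 .
\]
Then $y$ is square integrable along every solution, and $y(t)\to0$ along every bounded solution. If the storage functions are radially unbounded, then all solutions are bounded and the network is stabilized.
\end{theorem}

\begin{proof}
By \eqref{eq:coupling}, $\sum_i u_iy_i=-\sum_{(i,j)\in\mathbb E}\mu_{ij}y_i$. Adding all the passivity inequalities therefore gives
\begin{align*}
\dot V+\varepsilon\|y\|^2
&\le\sum_{i\in\mathbb V}u_iy_i+\sum_{(i,j)\in\mathbb E}\bigl(\mu_{ij}(y_i-y_j)-\alpha\mu_{ij}^2\bigr)\\
&=\sum_{(i,j)\in\mathbb E}\bigl(-\mu_{ij}y_j-\alpha\mu_{ij}^2\bigr)
\;\le\sum_{(i,j)\in\mathbb E}\frac{y_j^2}{4\alpha}
\;\le\;\frac{d}{4\alpha}\|y\|^2 .
\end{align*}
The last two steps hold because $(2\alpha\mu_{ij}+y_j)^2\ge0$ and because at most $d$ edges enter each node $j$. Integrating,
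\[
V(t)+c\int_0^t\|y(s)\|^2\,{\rm d}s\le V(0).
\]
Since $V\ge0$, the output is square integrable. Since $V(t)\le V(0)$, the solution is bounded if the storage functions are radially unbounded.

Along a bounded solution, $\dot y_i=\frac{\partial h_i}{\partial x_i}f_i(x_i,u_i)$ is bounded, because it is a continuous function of $(x,\eta)$. Hence $\frac{\rm d}{{\rm d}t}y_i^3=3y_i^2\dot y_i$ is integrable on $[0,\infty)$. So $y_i^3$, and with it $y_i$, has a finite limit. This limit is zero because $y_i^2$ is integrable.
\end{proof}

On a balanced digraph, \eqref{eq:old} gives $c\ge\frac34\varepsilon$. Theorem~\ref{thm:main} therefore contains the theorem of Yue and Zelazo, including the case of equality in \eqref{eq:old}.

The radially unbounded storage functions need not be those that certify the indices. Suppose that $\tilde Q_i,\tilde W_{ij}$ are radially unbounded and certify passivity only. For $0<\theta<1$, the functions $(1-\theta)Q_i+\theta\tilde Q_i$ and $(1-\theta)W_{ij}+\theta\tilde W_{ij}$ are radially unbounded and certify the indices $(1-\theta)\varepsilon$ and $(1-\theta)\alpha$. Theorem~\ref{thm:main} applies to them when $\theta$ is small.

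\section{Limits of the stabilization condition}\label{sec:limits}

This section shows that radial unboundedness cannot be deleted and that the constant $4$ cannot be increased.

\subsection{Radial unboundedness}

\begin{proposition}\label{prop:proper}
There is a smooth network on a balanced, strongly connected digraph, with OP-$\varepsilon$ agents and OP-$\alpha$ controllers satisfying \eqref{eq:old}, that has a solution on $[0,\infty)$ with $y(t)\not\to0$. Its initial state is asymptotically reachable from $0$.
\end{proposition}

\begin{proof}
Choose a smooth $h:\mathbb R\to\mathbb R$ with $h(s)=s$ for $s\le2$, $h\ge0$ on $[2,3]$ and $-1\le h<0$ on $(3,\infty)$, such that
\[
h(m)=-1\quad(m=4,5,\dots),\qquad \int_3^\infty|h(s)|\,{\rm d}s\le1 .
\]
A small negative integrable tail with a spike of width $2^{-m}$ at each integer $m\ge 4$ has these properties. Take the two-node digraph with edges $(1,2)$ and $(2,1)$, and let
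\[
\dot x_i=u_i-h(x_i),\qquad y_i=h(x_i),\qquad \mu_{ij}=\zeta_{ij}.
\]
The function $Q_i(x_i)=\int_0^{x_i}h(s)\,{\rm d}s$ equals $x_i^2/2$ for $x_i\le2$ and is at least $1$ for $x_i\ge2$. It satisfies $\dot Q_i=u_iy_i-y_i^2$. Thus \eqref{eq:old} holds with $\varepsilon=\alpha=\max(D_o)=1$. The state $x_i(0)=4$ is reached along $x_i(t)=4e^t$, $t\le0$, by the input $4e^t+h(4e^t)$.

From this state, the closed-loop solution is $x_1=x_2=\xi$, where $\dot\xi=-h(\xi)\in(0,1]$. It exists for all $t\ge0$. It tends to infinity, since $h$ has no zero in $[4,\infty)$. Hence $\xi$ equals each integer $m\ge4$ at some time $t_m\ge m-4$, and $y_1(t_m)=-1$.
\end{proof}

\subsection{The index threshold}

The next example is a ring of first-order lags, in the spirit of the extremal case of the secant criterion \citep[see][]{ArcakSontag2006}.

\begin{proposition}\label{prop:sharp}
Let $d\ge1$ be an integer, and let $\varepsilon,\alpha>0$ satisfy $4\alpha\varepsilon\le d$. On some balanced, strongly connected digraph with all in-degrees equal to $d$, there is a linear network that is not stabilized, although its agents are OP-$\varepsilon$ and its controllers are OP-$\alpha$ with radially unbounded storage functions.
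\end{proposition}

\begin{proof}
Take six layers of $d$ nodes, indexed by $r$ modulo $6$, with an edge from each node of layer $r$ to each node of layer $r+1$. Put $\beta=d/(4\varepsilon)\ge\alpha$, and let
\[
\varepsilon(2\dot x_i+x_i)=u_i,\quad y_i=x_i,\qquad
\beta(2\dot\eta_{ij}+\eta_{ij})=\zeta_{ij},\quad \mu_{ij}=\eta_{ij}.
\]
The storage functions $\varepsilon x_i^2$ and $\beta\eta_{ij}^2$ certify the indices $\varepsilon$ and $\beta$.

Let $\omega=(1+\sqrt{-3})/2$, a sixth root of unity, and let $z_r(t)=\omega^re^{(\omega-1/2)t}$. Then
\[
2\dot z_r+z_r=2z_{r+1},\qquad z_r-z_{r+1}=z_{r-1},\qquad z_{r+3}=-z_r .
\]
For $i$ in layer $r$, set $x_i=z_r$ and $\eta_{ij}=z_{r-2}/(2\beta)$. This is a complex solution of the closed loop, because
\[
\beta(2\dot\eta_{ij}+\eta_{ij})=z_{r-1}=\zeta_{ij},\qquad
\varepsilon(2\dot x_i+x_i)=2\varepsilon z_{r+1}=-\frac{d}{2\beta}z_{r-2}=u_i .
\]
Its real part is a real solution, with $y_i(t)=\cos(\sqrt3\,t/2)$ in layer $0$.
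\end{proof}

\citet{YueZelazo2025a} left open whether \eqref{eq:old} can be tightened. For radially unbounded storage functions, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that $4\alpha\varepsilon>d$ is the best sufficient condition that depends only on $\varepsilon$, $\alpha$ and $d$. Particular digraphs may admit weaker conditions.

\section{Case study: Neural network}\label{sec:case}

We return to the five-neuron example of \citet[Section~5]{YueZelazo2025a}, in which $d=2$ and
\[
\dot x_i=-a_ix_i+u_i,\qquad y_i=\tanh x_i,\qquad \min_i a_i=\tfrac32 .
\]
Since $x_i\tanh x_i\ge\tanh^2x_i$, the radially unbounded function $Q_i=\log\cosh x_i$ certifies $\varepsilon=\frac32$. The controllers are $\mu_{ij}=b\zeta_{ij}$ or $\mu_{ij}=b\max(\zeta_{ij},0)$ with $b>0$. Both satisfy $\zeta_{ij}\mu_{ij}=\mu_{ij}^2/b$, so their index in the sense of Definition~\ref{def:op} is $\alpha=1/b$, rather than the value $b$ given there. Theorem~\ref{thm:main} yields stabilization from every initial state for $0<b<3$. This range contains the simulated gain $b=\frac43$, for which these indices do not satisfy \eqref{eq:old}.

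\section{Concluding remarks}\label{sec:end}

For output strictly passive agents and controllers with radially unbounded storage functions, stabilization over a digraph follows from one energy balance whenever $4\alpha\varepsilon>d$. The argument relies on the strict passivity of the agents. It does not address agreement at a nonzero value among merely passive agents, such as integrators, which is the subject of \citet{YueZelazo2025b}.

\end{document}
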